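# A Short Convergence Proof for Multi-Category Constructive Neural Network Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Keywords:** constructive learning, threshold neurons, convergence, multi-category classification, decision lists

## Abstract

Constructive learning algorithms enlarge a network of threshold neurons until it fits its training set. Parekh, Yang, and Honavar extended six of them (*Tower*, *Pyramid*, *Upstart*, *Perceptron Cascade*, *Tiling*, and *Sequential*) to real-valued patterns and several categories. Their convergence theorem says that each can reach zero errors on any finite, non-contradictory training set, with either independent or winner-take-all outputs. This paper derives the whole theorem from two elementary facts: a neuron can detect a single pattern, and a two-valued input can override a neuron's decision. Only the signs of net inputs are tracked, so the weights need no balancing and one argument serves both output strategies. The proof also replaces two invalid steps in the original treatment of the *Tiling* algorithm.

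## 1 Introduction

A learning algorithm that adds neurons whenever errors remain needs a guarantee that the additions can remove those errors. Such guarantees are usually proved for one architecture at a time, by exhibiting weights and calculating their effect. We show that almost all of this calculation can be avoided.

### 1.1 Threshold Logic Units

A threshold logic unit, or *neuron*, forms an affine function of its inputs, called its *net input*. A group of neurons turns net inputs into outputs by one of two strategies.

- *Independent:* a neuron outputs $1$ if its net input is nonnegative, and $-1$ otherwise.
- *Winner-take-all* (WTA): a neuron outputs $1$ if its net input is strictly the largest in its group, and $-1$ otherwise.

These neurons are *bipolar*. A *binary* neuron outputs $0$ in place of $-1$.

### 1.2 Constructive Learning Algorithms

The algorithms considered here began as 2-category methods: *Tower* and *Pyramid* [Gallant, 1990], *Upstart* [Frean, 1990], *Perceptron Cascade* [Burgess, 1994], *Tiling* [Mézard & Nadal, 1989], and *Sequential* learning [Marchand *et al.*, 1990]. We use the multi-category versions of [Parekh *et al.*, 1997], hereafter *the report*, whose main result is the following.

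**Convergence Theorem:**
On any finite, non-contradictory set of real-valued patterns, and under either output strategy, each of the six algorithms admits weight settings with which it reaches zero errors in finitely many steps. The first four algorithms are given the squared length of each pattern as an extra attribute, which may be omitted for normalized patterns.

Theorems 1–7 below, numbered as in the report, give the stronger stepwise form: progress is possible whatever weights were chosen earlier. As in the report, they assert that suitable weights exist. They do not assert that a particular training heuristic finds them.

### 1.3 Issues in the Convergence Proofs

The report verifies five weight settings separately, and adds four arguments for WTA outputs and a case analysis on convex hulls. Its *Tower* weights are balanced against the largest and smallest distances between patterns. Its *Tiling* weights require several cases of counting the coordinates in which two sign vectors agree. The *Pyramid* and *Tiling* extensions were later published in [Parekh *et al.*, 2000]. Before these extensions existed, [Śmieja, 1993] had unified the convergence of earlier algorithms by two mapping theorems. We have not had access to the full texts of those two articles, so our detailed comparisons are with the report.

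Both ingredients of our proof are known.

- *Overriding a neuron by a large weight on a two-valued input* is classical threshold logic [Muroga, 1971]. It is the reason that decision lists of literals are threshold functions; see [Rivest, 1987; Anthony, 2004] for decision lists. A similar device appears in [Baldi & Vershynin, 2019, Section 4]. The closest use is in [Rojas, 2017; Rojas, 2025], where a chain of neurons computes unions of half-spaces and yields a universal 2-category classifier.
- *Detecting a single pattern* is the familiar "grandmother" neuron of convergence proofs for binary inputs; see [Torres-Moreno & Gordon, 2009]. For real inputs, the squared-length attribute is used by [Burgess, 1994] and the report, and cutting off extreme points is used by [Young & Downs, 1998].

Our *Upstart* argument is essentially the report's, and our *Sequential* argument is the usual one for decision lists. The simplification comes from seeing that the other algorithms use the same operation with the roles exchanged. In *Upstart*, a detector overrides the old decision. In *Tower*, *Pyramid*, and *Tiling*, the old decision can override a detector.

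### 1.4 Notation

Training set: a finite nonempty set $S$ of patterns $p,q,\ldots$

Number of categories and of output neurons: $M\ge2$

Attribute vector of pattern $q$: $\mathbf X^q\in\mathbb R^N$

Projected pattern: $\hat{\mathbf X}^q=(\mathbf X^q,\|\mathbf X^q\|^2)$

Target signs: $C^q_j=1$ if $q$ is in category $j$, and $C^q_j=-1$ otherwise

Number of patterns misclassified at layer $L$: $e_L$

*Non-contradictory* means that patterns with equal attribute vectors have the same category. A pattern is *correct* if the output neuron of its category, and no other, outputs $1$.

A function on $S$ is *realizable* by a neuron if it is that neuron's net input for some weight setting. The realizable functions form a vector space containing the constants and each of the neuron's inputs. We say that a number $x$ *has sign* $s\in\{1,-1\}$ if $sx>0$.

Section 2 gives the common argument, and Sections 3 through 8 apply it to the six algorithms. Section 9 is a summary. The appendix covers normalized patterns and the two invalid steps in the report.

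## 2 Detecting and Correcting a Pattern

### 2.1 WTA Output Strategy

If one net input in a group is positive and the rest are negative, the two output strategies agree. Hence:

> $(\ast)$ If the net input of each output neuron $j$ has sign $C_j^q$ at $q$, then $q$ is correct under both strategies.

### 2.2 Three Lemmas

**Lemma 1** (*Override*):
Suppose a neuron has an input $b$ with values in $\{u,v\}$, where $u\ne v$, and let $B=\{q:b(q)=u\}$. For every realizable $f$ and every sign $s$, some realizable function has sign $s$ on $B$ and equals $f$ outside $B$.

**Proof:**
The indicator $\mathbf 1_B=(b-v)/(u-v)$ is realizable. Take $f+s\lambda\mathbf 1_B$ with any $\lambda>\max_S|f|$. □

Given a finite set of vectors, a *detector* of one of them is a function that is positive at that vector and negative at the others.

**Lemma 2** (*Detection*):
Let $\mathbf a$ belong to a finite set of vectors $\mathbf z$.

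(a) Some affine function of $(\mathbf z,\|\mathbf z\|^2)$ is a detector of $\mathbf a$.

(b) If no vector in the set is longer than $\mathbf a$, some affine function of $\mathbf z$ is a detector of $\mathbf a$.

**Proof:**
For (a), take a sufficiently small $\epsilon>0$ and use
$$\epsilon-\|\mathbf z-\mathbf a\|^2=\epsilon-\|\mathbf a\|^2+2\,\mathbf a\cdot\mathbf z-\|\mathbf z\|^2 .$$
For (b), replace $\|\mathbf z\|^2$ on the right by the constant $\|\mathbf a\|^2$. This keeps the value at $\mathbf a$ and raises no value on the set. □

**Lemma 3** (*Correction*):
Suppose each new output neuron $j=1,\ldots,M$ receives the old output $O_j\in\{1,-1\}$ as an input. Suppose also that each can realize a function $g$ that is positive on a set $T$ of patterns of one category and negative outside $T$. Then there are weights for which, under either strategy, every pattern in $T$ is correct and every previously correct pattern remains correct.

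**Proof:**
Let $c_1,\ldots,c_M$ be the target signs of that category. Apply Lemma 1 to neuron $j$ with
$$f=c_jg,\qquad B=\{q:O_j^q=c_j\},\qquad s=c_j .$$
At $q\in T$ the resulting net input has sign $c_j$, whether or not $q\in B$. At $q\notin T$ it has sign $c_j$ if $q\in B$ and sign $-c_j$ otherwise; that is, it has sign $O_j^q$. Both claims now follow from $(\ast)$. □

## 3 Tower Algorithm

### 3.1 Multi-Category Tower Algorithm

1. Train $M$ output neurons on the projected patterns.
2. While errors remain, freeze the network and train a new output layer of $M$ neurons. Each receives $\hat{\mathbf X}$ and the outputs of the preceding layer.

### 3.2 Convergence Proof

**Theorem 1:**
If $e_{L-1}>0$ in a *Tower* network, then under either strategy some weights for layer $L$ give $e_L<e_{L-1}$.

**Proof:**
Choose a misclassified $p$. By Lemma 2(a), the new neurons can realize a detector of $\mathbf X^p$. The patterns in $T=\{q:\mathbf X^q=\mathbf X^p\}$ share a category, so Lemma 3 applies. □

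Thus at most $e_1\le|S|$ added layers suffice to reach zero errors.

## 4 Pyramid Algorithm

### 4.1 Multi-Category Pyramid Algorithm

Proceed as in the *Tower* algorithm, but connect each new layer to all earlier layers.

### 4.2 Convergence Proof

**Theorem 2:**
Theorem 1 also holds for *Pyramid* networks.

**Proof:**
The new neurons have every input used in the proof of Theorem 1. Give their other inputs weight zero. □

## 5 Upstart Algorithm

### 5.1 Multi-Category Upstart Algorithm

The neurons of this algorithm are binary.

1. Train $M$ output neurons on the projected patterns.
2. While errors remain:

   (a) Select the output neuron with the most errors, and its more frequent kind of error: wrongly on or wrongly off.

   (b) Train a hidden *daughter* neuron with input $\hat{\mathbf X}$. Its target is $1$ on the patterns where the selected error occurs and $0$ elsewhere.

   (c) Freeze the daughter, connect it to every output neuron, and retrain the output weights.

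### 5.2 Convergence Proof

**Theorem 3:**
If an *Upstart* network makes an error, then under either strategy some weights for the new daughter and the output neurons reduce the number of misclassified patterns.

**Proof:**
Choose a pattern $p$ on which the selected error occurs. By Lemma 2(a), the daughter can output $1$ exactly on $T=\{q:\mathbf X^q=\mathbf X^p\}$. Apply Lemma 1 to each output neuron $j$, with $f$ its old net input, $B=T$, and $s=C_j^p$. All patterns in $T$ are now correct by $(\ast)$. Outside $T$, no output neuron's net input has changed. □

Thus at most $|S|$ daughters suffice. The proof covers both kinds of daughter and applies equally to bipolar neurons.

## 6 Perceptron Cascade Algorithm

### 6.1 Multi-Category Perceptron Cascade Algorithm

Proceed as in the *Upstart* algorithm, but let each daughter also receive the outputs of all earlier daughters.

### 6.2 Convergence Proof

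**Theorem 4:**
Theorem 3 also holds for *Perceptron Cascade* networks.

**Proof:**
Give the new daughter's additional inputs weight zero and use the proof of Theorem 3. □

## 7 Tiling Algorithm

In a *Tiling* network the first layer receives the unprojected pattern, and each later layer receives only the preceding layer's outputs. The vector of all outputs of a layer at $q$ is the *prototype* $\mathbf\Pi^q$. We call the set of all patterns with a given prototype a *cell*. The layer is *faithful* if no cell contains two categories.

### 7.1 Multi-Category Tiling Algorithm

1. Begin a layer by training $M$ *master* neurons, which serve as the network's outputs. Stop if they make no errors.
2. While the layer is unfaithful, select a largest cell among those containing several categories. If it contains $k$ categories, add a group of $k$ *ancillary* neurons to the layer and train them on that cell.
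3. Freeze the layer and return to step 1.

### 7.2 Convergence Proof

**Theorem 5a:**
Suppose patterns of different categories present different input vectors to a layer. Whatever the master weights, and under either strategy, step 2 can make the layer faithful with at most $|S|-1$ ancillary groups.

**Proof:**
In the selected cell, choose $p$ with a longest input vector, and choose $q$ of another category. Lemma 2(b), applied to the input vectors of the cell, gives a realizable $g$ with $g(p)>0>g(q)$. Give the first neuron of the group net input $g$ and the others $-g$. Under either strategy, the first neuron outputs $1$ at $p$ and $-1$ at $q$, so the cell splits. Adding a group never merges cells, and there can be at most $|S|$ cells. □

With independent outputs, only the first neuron of each group is needed.

**Theorem 5b:**
If layer $L-1$ is faithful and $e_{L-1}>0$, then under either strategy some weights for the masters of layer $L$ give $e_L<e_{L-1}$.

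**Proof:**
Choose a misclassified $p$. The prototypes of layer $L-1$ are sign vectors, so they have equal lengths. By Lemma 2(b), the new masters can realize a detector of $\mathbf\Pi^p$. By faithfulness, the cell $T$ of $p$ contains one category, so Lemma 3 applies. □

The hypothesis of Theorem 5a holds at the first layer because $S$ is non-contradictory, and at later layers because the preceding layer is faithful. Alternating the two theorems therefore gives zero errors within $e_1+1$ layers.

## 8 Sequential Learning Algorithm

### 8.1 Multi-Category Sequential Learning Algorithm

1. Set $R=S$.
2. While $R$ is nonempty, add a hidden neuron with input $\mathbf X$. The patterns of $R$ on which it outputs $1$ must form a nonempty set from one category, as large as training can find. *Exclude* these patterns from $R$.
3. Let $H_1,\ldots,H_U\in\{1,-1\}$ be the hidden outputs, and let $c^k_1,\ldots,c^k_M$ be the target signs of the category excluded by neuron $k$. Give output neuron $j$ the net input
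$$\sum_{k=1}^{U}2^{U+1-k}\,c_j^k\,(1+H_k).\tag{1}$$

### 8.2 Convergence Proof

**Theorem 6:**
Step 2 is always possible and ends with $U\le|S|$. For any hidden layer it produces, the net inputs (1) make every pattern correct under both strategies. In particular, the hidden representation of each category is linearly separable from the rest.

**Proof:**
By Lemma 2(b), a neuron can detect a longest attribute vector in $R$, and so can exclude a nonempty set from one category. Every exclusion shrinks $R$, so $U\le|S|$.

Let $B_k=\{q\in S:H_k^q=1\}$. For output neuron $j$, start from $f=0$ and apply Lemma 1 with $B=B_k$ and $s=c_j^k$, in the order $k=U,\ldots,1$. The last override to affect a pattern $q$ has the least $k$ with $q\in B_k$. That neuron is the one that excluded $q$, so the final sign is $C_j^q$ and $(\ast)$ applies.

At step $k$ we may take $\lambda=2^{U+2-k}$, since this exceeds the sum of the values used before it. As $\mathbf 1_{B_k}=(1+H_k)/2$, the result is exactly (1). □

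## 9 Summary and Discussion

Theorems 1–6, with Theorem 7 in the appendix, establish the Convergence Theorem without using any outside result. Three observations account for the shorter proof.

1. A detector is needed only through its signs. Once it is fixed, any sufficiently large overriding weight works, so no distances or coordinate counts have to be estimated.
2. Projected patterns, normalized patterns, and prototypes all have detectors. The error-reduction steps for *Tower*, *Pyramid*, and *Tiling* are therefore instances of one lemma.
3. At each pattern that must be correct, the output net inputs either have the target signs or are unchanged. No further comparison is needed for WTA outputs.

The report also asks whether practical training rules find suitable weights and produce nearly minimal networks. Our argument does not address that question.

## A Appendix

### A.1 Convergence Proof for Normalized Patterns

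**Theorem 7:**
If all attribute vectors have length $1$, then Theorems 1–4 hold without the extra attribute.

**Proof:**
Every attribute vector is a longest one, so Lemma 2(b) can replace Lemma 2(a). □

### A.2 Two Steps in the Original Tiling Proof

The following examples are not used above. They show why Section 7 replaces the report's arguments.

*Faithfulness.* The report's proof of Theorem 5a, which it reuses for *Sequential* learning, claims that if every attribute's extreme value is shared, then some pattern dominates all others coordinatewise. The eight points $(\pm1,\pm2)$ and $(\pm2,\pm1)$ are a counterexample.

*Error reduction.* To correct a prototype $\mathbf\Pi^p$ with $U$ coordinates, equation (9) of the report gives master $j$ the following net input at $\mathbf\Pi^q=(\pi_1^q,\ldots,\pi_U^q)$:
$$2C_j^p+U\pi_j^q+C_j^p\sum_{k\ne j}\pi_k^p\pi_k^q .$$
Take $M=U=3$, independent outputs, and three patterns:

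| Pattern | Prototype | Target |
|---|---|---|
| $p$ | $(1,1,-1)$ | $(1,-1,-1)$ |
| $q$ | $(-1,1,-1)$ | $(-1,1,-1)$ |
| $r$ | $(-1,-1,1)$ | $(-1,-1,1)$ |

The layer is faithful and only $p$ is misclassified. At $q$, the first new master has net input $2-3+2=1$. Hence $q$ becomes misclassified and the error count does not fall. Case I of the report assumes that $p$ is wrong in the particular coordinate $j$, which need not be so.
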